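# A SHORT PROOF OF PFANZAGL'S LARGE DEVIATION THEOREM FOR MAXIMUM LIKELIHOOD ESTIMATORS IN CONCAVE MODELS

Claude

*Autonomous unpublished manuscript*

Consider i.i.d. observations and a positive likelihood which is concave and almost surely continuous in a parameter from a first countable, compact and convex set, and whose expected logarithm has a unique maximizer. Pfanzagl (1990) proved that approximate maximum likelihood estimators on a dense convex sieve miss any given neighborhood of this maximizer only with exponentially small probability. The model may be misspecified, and it may depend continuously on a nuisance parameter for which an exponentially consistent estimator is given.

We prove this theorem, under its original conditions, by one application of Markov's inequality and one of Fatou's lemma. The estimator is compared with a convex combination of itself and a point near the maximizer, and the weight of that point tends to zero as the neighborhoods shrink. The lemma on concave transformations which underlies the original proof is then no longer needed.

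*AMS subject classifications.* Primary 62F10, 62F12.
*Key words and phrases.* Concave models, large deviations, maximum likelihood, sieves, misspecification.

## 1. The results.

Let $(X,\mathscr A,P_0)$ be a probability space, and write $P_0(f)$ for $\int f\,dP_0$. Let $\Theta$ and $\mathrm A$ be first countable Hausdorff spaces. The space $\mathrm A$ is compact, and it is a convex subset of a linear space whose operations need not be continuous. Let $m: X\times\Theta\times\mathrm A\to(0,\infty)$ be measurable in its first argument. In the main application, $m(\cdot,\vartheta,\alpha)$ is a mixture density with mixing distribution $\alpha$ and nuisance parameter $\vartheta$.

Fix $\vartheta_0\in\Theta$ and $\alpha_0\in\mathrm A$, and put
$$r_\alpha(x):=m(x,\vartheta_0,\alpha_0)/m(x,\vartheta_0,\alpha).$$
The model is subject to three conditions.

**(1.1)** For each $\alpha\in\mathrm A$, the function $m(x,\cdot,\cdot)$ is continuous at $(\vartheta_0,\alpha)$ for all $x$ outside a $P_0$-null set, which may depend on $\alpha$.

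**(1.2)** There is $X_0\in\mathscr A$ with $P_0(X_0)=1$ such that $m(x,\vartheta,\cdot)$ is concave whenever $x\in X_0$ and $\vartheta\in\Theta$.

**(1.3)** $P_0(\log r_\alpha)\in(0,\infty]$ for each $\alpha\ne\alpha_0$.

Neighborhoods are taken to be open, and estimators are Borel measurable maps. Call a sequence of events $E_n\subset X^n$ *rare* if there are $a>0$ and $\delta\in(0,1)$ with
$$P_0^n(E_n)\le a\delta^n\qquad\text{for all }n\in\mathbb N.$$
It suffices to have such a bound for large $n$, and a finite union of rare sequences is rare.

Three further conditions concern the sieve $\mathrm A_n\subset\mathrm A$ and the estimators $\vartheta^{(n)}:X^n\to\Theta$ and $\alpha^{(n)}:X^n\to\mathrm A_n$.

**(1.4)** $\{\vartheta^{(n)}\notin U\}$ is rare for each neighborhood $U$ of $\vartheta_0$.

**(1.5)** The sets $\mathrm A_1\subset\mathrm A_2\subset\cdots$ are convex and compact, and their union is dense in $\mathrm A$.

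**(1.6)** For some $\gamma\in(0,1]$, and all $n\in\mathbb N$, $\mathbf x\in X^n$ and $\beta\in\mathrm A_n$,
$$\prod_{\nu=1}^n\frac{m(x_\nu,\vartheta^{(n)}(\mathbf x),\alpha^{(n)}(\mathbf x))}{m(x_\nu,\vartheta^{(n)}(\mathbf x),\beta)}\ge\gamma .$$

These six conditions are (1.3)–(1.8) of Pfanzagl (1990), and the following is the main result of that paper.

**THEOREM** (Pfanzagl). *Under (1.1)–(1.6), the sequence $\{\alpha^{(n)}\notin V\}$ is rare for each neighborhood $V$ of $\alpha_0$.*

When the nuisance parameter is known, our proof also gives an explicit rate.

**ADDENDUM.** *Suppose that (1.1)–(1.6) hold with $\vartheta^{(n)}\equiv\vartheta_0$. Then, for each neighborhood $V\neq\mathrm A$ of $\alpha_0$,*
$$\limsup_{n\to\infty}\big(P_0^n\{\alpha^{(n)}\notin V\}\big)^{1/n}\le\sup_{\alpha\in\mathrm A\setminus V}\ \inf_{\lambda>0}\ P_0\big(e^{\lambda(1-r_\alpha)}\big).\tag{1.7}$$

**REMARK 1.** Several ingredients of the proof are old. Envelopes over small neighborhoods, combined with a finite cover, go back to Wald (1949). Comparing a parameter with a convex combination of itself and $\alpha_0$ is the idea of Wang (1985) and Pfanzagl (1988). Markov's inequality is applied to the resulting product in Pfanzagl (1990). For mixtures, the quantity $P_0(r_\alpha-1)$ in (2.4) below is the population version of the directional derivative used by Lindsay (1983).

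Chafaï and Concordet (2007) and Chen [(2017), Section 2.3] give streamlined versions of the 1988 argument. They use a fixed convex weight and the strong law of large numbers, and obtain consistency without a rate, a sieve or a nuisance parameter. For the approach to convex models through empirical processes, see van de Geer (1993) and, under misspecification, Patilea (2001).

**REMARK 2.** What is changed here is the weight. If $\alpha$ and $\alpha_0$ are mixed in the proportion $k:1$, Markov's inequality calls for
$$P_0\Big(\frac{k+1}{k+r_\alpha}\Big)<1.\tag{1.8}$$
Pfanzagl (1990) takes $k=1$, for which (1.8) is his relation (2.12). He obtains it from a lemma which first derives $P_0(1/r_\alpha)\le1$, by perturbing $\alpha_0$, truncating and expanding, and then applies Jensen's inequality together with its equality case. A further passage to the limit extends (1.8) to neighborhoods. One could also start from the consistency proofs mentioned in Remark 1. This again takes two passages to the limit: one to extend a logarithmic inequality to neighborhoods, and one to find an exponential moment less than 1.

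We leave $k$ free. Since $k[1-(k+1)/(k+r)]\to r-1$, relation (1.8) for large $k$ comes down to $r-1\ge\log r$. The same index $k$ can be used to shrink the neighborhoods, so that a single limit does all the work. Concavity is used once, on the sample.

**REMARK 3.** Equality can hold in (1.7). Omit $\vartheta$, and let $X=\{0,1\}$, $\mathrm A_n=\mathrm A=[\varepsilon,1-\varepsilon]$ with $0<\varepsilon<\frac12$, $m(x,\alpha)=x\alpha+(1-x)(1-\alpha)$ and $P_0\{1\}=\alpha_0\in\mathrm A$. Take $V=[\varepsilon,c)$ with $\alpha_0<c\le1-\varepsilon$. The maximum likelihood estimator lies outside $V$ exactly if the sample mean $\bar x_n$ is at least $c$. Since
$$1-r_\alpha(x)=\frac{(\alpha-\alpha_0)(x-\alpha)}{\alpha(1-\alpha)},$$
the right side of (1.7) is $\inf_{s>0}\int e^{s(x-c)}P_0(dx)$. By the theorem of Chernoff (1952), this number equals $\lim_n (P_0^n\{\bar x_n\ge c\})^{1/n}$.

## 2. Proofs.

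**PROOF OF THE THEOREM.** Since $\mathrm A\setminus V$ is compact, it suffices to show that each $\alpha\ne\alpha_0$ has a neighborhood $W$ for which $\{\alpha^{(n)}\in W\}$ is rare.

Fix $\alpha\neq\alpha_0$. Let $U_k$, $V_k$, $W_k$, $k\in\mathbb N$, be decreasing neighborhood bases at $\vartheta_0$, $\alpha_0$, $\alpha$, respectively, and put
$$q_k(x):=\inf\Big\{\frac{m(x,\vartheta,\beta)}{m(x,\vartheta,\beta')}:\ \vartheta\in U_k,\ \beta\in V_k,\ \beta'\in W_k\Big\},\qquad f_k:=\frac{k+1}{k+q_k}.\tag{2.1}$$
By (1.4), we need only find one $k$ for which the sequence
$$E_{n,k}:=\{\vartheta^{(n)}\in U_k,\ \alpha^{(n)}\in W_k\},\qquad n\in\mathbb N,$$
is rare. Steps (i) and (ii) do this, treating the envelopes $q_k$ as measurable, as the original proof does with its envelopes. Step (iii) shows that their measurability is not needed.

(i) Fix $k$. By (1.5), some $\beta\in V_k$ belongs to $\mathrm A_n$ for all large $n$. For such $n$ and for $\mathbf x\in E_{n,k}\cap X_0^n$, write $\hat\alpha:=\alpha^{(n)}(\mathbf x)$ and $m_\nu:=m(x_\nu,\vartheta^{(n)}(\mathbf x),\cdot)$. The point $(k\hat\alpha+\beta)/(k+1)$ lies in $\mathrm A_n$. Hence (1.6), (1.2) and (2.1) give, in turn,
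$$\gamma\le\prod_{\nu=1}^n\frac{m_\nu(\hat\alpha)}{m_\nu\big(\frac{k\hat\alpha+\beta}{k+1}\big)}\le\prod_{\nu=1}^n\frac{(k+1)\,m_\nu(\hat\alpha)}{k\,m_\nu(\hat\alpha)+m_\nu(\beta)}\le\prod_{\nu=1}^n f_k(x_\nu).\tag{2.2}$$
By Markov's inequality,
$$P_0^n(E_{n,k})\le\gamma^{-1}\big(P_0(f_k)\big)^n\qquad\text{for all large }n.\tag{2.3}$$

(ii) Condition (1.1), applied at $\alpha_0$ and at $\alpha$, gives $q_k\to r_\alpha$ $P_0$-a.e. Therefore the functions
$$k(1-f_k)=\frac{q_k-1}{1+q_k/k}\ \ge\ -1$$
converge to $r_\alpha-1$ $P_0$-a.e. By Fatou's lemma and (1.3),
$$\liminf_{k\to\infty}\,k\big(1-P_0(f_k)\big)\ge P_0(r_\alpha-1)\ge P_0(\log r_\alpha)>0.\tag{2.4}$$
Thus $P_0(f_k)<1$ for some $k$, and for this $k$ the sequence $E_{n,k}$ is rare by (2.3).

(iii) In general, choose a measurable $g_k$ with $0\le g_k\le f_k$ whose integral is maximal. The pointwise supremum of a maximizing sequence is such a function. [This is the usual inner integral; see van der Vaart and Wellner (1996), Section 1.2.] Since $k(1-g_k)\ge k(1-f_k)$, Fatou's lemma gives (2.4) with $g_k$ in place of $f_k$.

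To obtain (2.3) with $g_k$, note that for measurable $F$ on $X^n$ and $c\ge0$,
$$0\le F(\mathbf x)\le c\prod_{\nu=1}^n f_k(x_\nu)\ \text{ for all }\mathbf x\qquad\text{implies}\qquad P_0^n(F)\le c\,\big(P_0(g_k)\big)^n.$$
For $n=1$ this is the maximality of $g_k$. For $n>1$, the case $n=1$ bounds the measurable function $\int F(\mathbf x)\,P_0(dx_n)$ by $c\,P_0(g_k)\prod_{\nu<n}f_k(x_\nu)$, and the claim follows by induction and Fubini's theorem. By (2.2), we may take $c=\gamma^{-1}$ and let $F$ be the indicator of $E_{n,k}\cap X_0^n$. □

**PROOF OF THE ADDENDUM.** Let $\rho$ exceed the right side of (1.7). Given $\alpha\in\mathrm A\setminus V$, choose $\lambda>0$ with $P_0(e^{\lambda(1-r_\alpha)})<\rho$. In the notation above, the functions
$$f_k^{\lambda k}=\Big(\frac{1+1/k}{1+q_k/k}\Big)^{\lambda k}$$
are bounded by $e^\lambda$ and converge to $e^{\lambda(1-r_\alpha)}$ $P_0$-a.e. Let $h_k$ be a measurable function with $0\le h_k\le f_k^{\lambda k}$ whose integral is maximal. Fatou's lemma, applied to $e^\lambda-h_k$, gives $P_0(h_k)<\rho$ for some $k$. Raising (2.2) to the power $\lambda k$ and integrating as in (iii), we obtain
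$$P_0^n\{\alpha^{(n)}\in W_k\}\le\gamma^{-\lambda k}\rho^n\qquad\text{for all large }n.$$
Finitely many of the neighborhoods so obtained cover $\mathrm A\setminus V$. Hence the left side of (1.7) is at most $\rho$. □

## REFERENCES

CHAFAÏ, D. and CONCORDET, D. (2007). On the strong consistency of asymptotic M-estimators. *J. Statist. Plann. Inference* **137** 2774–2783.

CHEN, J. (2017). Consistency of the MLE under mixture models. *Statist. Sci.* **32** 47–63.

CHERNOFF, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23** 493–507.

LINDSAY, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Ann. Statist.* **11** 86–94.

PATILEA, V. (2001). Convex models, MLE and misspecification. *Ann. Statist.* **29** 94–123.

PFANZAGL, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: Mixtures. *J. Statist. Plann. Inference* **19** 137–158.

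PFANZAGL, J. (1990). Large deviation probabilities for certain nonparametric maximum likelihood estimators. *Ann. Statist.* **18** 1868–1877.

VAN DE GEER, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* **21** 14–44.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.

WANG, J.-L. (1985). Strong consistency of approximate maximum likelihood estimators with applications in nonparametrics. *Ann. Statist.* **13** 932–946.
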